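# Hysteresis Tunes Momentum, with an Application to Gossip on Unknown Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gossip is the basic communication primitive of decentralized learning. Momentum makes it quadratically faster, provided that the nodes are told the spectral gap of the network. We show that they need not be told. We give a momentum method with no momentum parameter: it keeps the sum of past gradients, together with a stale copy that moves only when it is off by more than one half of that sum. The rule acts on each coordinate separately and uses no function values, norms, restarts or counters. It attains the accelerated rate on every smooth, strongly convex function. On a network with spectral gap $\gamma$, it computes averages in $O(\gamma^{-1/2}\log(1/\epsilon))$ rounds. It minimizes sums with condition number $\kappa$ in $O(\sqrt{\kappa/\gamma}\,\log(\kappa/\epsilon))$ rounds. No node knows $\gamma$, $\kappa$ or the size of the network. We prove that every deterministic, anonymous scheme that is linear, or merely differentiable, loses a logarithmic factor. Finally, one extra bit at each end of an edge removes the need for a common clock.

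## I. Introduction

Many learning systems spread their data over a network and let each machine talk only to its neighbors. Their main tool is gossip, in which nodes repeatedly average their values with those nearby [1], [2]. Plain gossip needs about $1/\gamma$ rounds to halve the error, where $\gamma$ is the spectral gap of the network. Momentum reduces this to $1/\sqrt\gamma$ [3], [4]. The same device underlies optimal methods for decentralized optimization [5] and their asynchronous versions [6], [7].

These gains require tuning, and the right momentum is a global property of the network. The methods of [3]–[5] take $\gamma$ as an input. Those of [6], [7] also need an effective resistance and synchronized clocks. Olshevsky's linear-time protocol [8] needs the number of nodes up to a constant factor, and the Jacobi iteration of [9] needs the spectral dimension.

Existing ways around this have a price. The gap can be estimated by a separate network-wide procedure [4], [10]. Parameter-free decentralized methods converge linearly, but at unaccelerated rates [11]. Exact methods for anonymous networks use memory that grows with the network [12], [13]. Nodes with identifiers can build a spanning tree, which is the kind of coordination that gossip is meant to avoid. On a single machine, adaptive restarts remove the need for tuning [14], [15], but they test a function value, a norm or an inner product. On a network each of these is a sum over all nodes, so evaluating it is the very problem we set out to solve.

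Can one fixed local iteration, with a constant number of registers per link and no information about the network, achieve the rate $\sqrt\gamma$ on every graph? To our knowledge this was open even for synchronous averaging. We answer it positively.

Our tool is hysteresis. In mechanics, hysteretic damping removes a fixed fraction of the energy per oscillation, whatever the frequency [16]. Our stale copy is a scale-invariant version of the classical play operator [17]. The closest idea we know in optimization is the cautious optimizer [18], which masks the coordinates of the momentum that disagree in sign with the gradient. Our contributions are as follows.

- We give a coordinatewise, time-invariant momentum rule that achieves accelerated rates knowing only the smoothness constant.
- We derive gossip and decentralized optimization algorithms that match the tuned rates of [4], [5] up to an absolute constant, using no global information.
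- We show that the non-smoothness of our rule is necessary. On a cycle of unknown length $n$, differentiable schemes have time constant at least of order $n\log n$ for infinitely many $n$. Ours has time constant $O(n)$.
- We extend the guarantees to pairwise activations in any order. On bounded-degree graphs this recovers the rate of [6] without its clock or its network parameters.

## II. Preliminaries

A connected graph has $n\ge2$ nodes and edge set $\mathcal E$. Node $i$ holds a function $f_i:\mathbb R^d\to\mathbb R$, and all nodes want to find

$$x^*=\arg\min_x\ \sum_{i=1}^n f_i(x).\tag{1}$$

Averaging the values $a_1,\dots,a_n$ is the case $f_i(x)=\frac12\|x-a_i\|^2$.

*1) Gossip:* Edges carry weights $w_{ij}=w_{ji}>0$ with $\sum_jw_{ij}\le\frac12$ at every node. The Metropolis weights

$$w_{ij}=\frac1{2\max(\deg i,\deg j)}$$

satisfy this and are computed locally. The weighted Laplacian has its eigenvalues in $[0,1]$. The *spectral gap* $\gamma$ is the smallest positive one. In a *round*, each node sends one vector in $\mathbb R^d$ to its neighbors.

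*2) Momentum:* Let $F$ be convex and $L$-smooth, meaning that its gradient is $L$-Lipschitz. For iterates $q_k$, write $g_k=\nabla F(q_k)$ and $p_k=g_0+\dots+g_k$, with $p_k=0$ for $k<0$. Nesterov's method [19] with momentum $\zeta$ can be written as

$$q_{k+1}=q_k-\tfrac1L(g_k+p_k-m_k),\qquad m_k=\sum_{l\ge0}(1-\zeta)\zeta^l\,p_{k-l}.\tag{2}$$

Indeed, $r_k=p_k-m_k$ obeys the usual recursion $r_k=\zeta(r_{k-1}+g_k)$. Here $m_k$ is the expectation of $p$ read with a geometric delay. A correspondence of this kind between geometric delays and momentum was shown for asynchronous SGD in [20]. For a $\mu$-strongly convex $F$, the standard tuning makes the mean delay about $\frac12\sqrt{L/\mu}$. Choosing the momentum therefore amounts to choosing how stale $m$ should be.

## III. Hysteresis tunes momentum

We let the accuracy of the copy decide how stale it gets. For real numbers $m$ and $p$, let $\operatorname{clip}(m;p)$ be the point nearest to $m$ in the closed interval with endpoints $p/2$ and $3p/2$. On vectors, clip acts coordinatewise. Starting from $p_{-1}=m_{-1}=0$, we iterate

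$$\begin{aligned}
p_k&=p_{k-1}+g_k,\\
m_k&=\operatorname{clip}(m_{k-1};p_k),\\
q_{k+1}&=q_k-\tfrac1L\big(g_k+p_k-\tfrac12m_k\big).
\end{aligned}\tag{3}$$

The copy rests until it becomes inaccurate, and is then dragged along. It is old when $p$ changes slowly and fresh when $p$ changes quickly. The factor $\frac12$ in the last line keeps $p_k-\frac12m_k$ aligned with $p_k$ in every coordinate. All proofs are in the Appendix.

**Assumption 1 (Smooth convex objective).**

- (A1) $F:\mathbb R^N\to\mathbb R$ is convex and $L$-smooth, and attains its minimum $F^*$ at a point $q^*$.

Fix a subspace $S$ that contains every gradient of $F$, and let $\Pi$ be the orthogonal projection onto it. One may always take $S=\mathbb R^N$; for networks we will need a smaller one. Define the radius of a level set and the energy of the method by

$$D(E)=\sup\{\|\Pi(q-q^*)\|:\ F(q)-F^*\le E\},$$

$$E_k=F(q_k)-F^*+\frac{\|p_k\|^2+\|p_k-m_k\|^2}{4L}.$$

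**Theorem 2 (Damping from hysteresis).** *Under Assumption 1, the energy of (3) is non-increasing and $E_0\le\frac{13}8(F(q_0)-F^*)$. For every $s$ with $E_s>0$ and every integer*

$$T\ge72+42\,D(E_s)\sqrt{L/E_s},$$

*we have $E_{s+T}\le\frac{257}{258}E_s$.*

With energy $E$, the steps have length at most of order $\sqrt{E/L}$. So a fixed fraction of the energy is lost in the time it would take to cross the level set at full speed. This holds at every scale, and accelerated rates follow.

**Theorem 3 (Acceleration without tuning).** *Let Assumption 1 hold, and put $c_0=1/35000$.*

*(a) If $F(q)-F^*\ge\frac\mu2\|\Pi(q-q^*)\|^2$ for all $q$, where $0<\mu\le L$, then*

$$F(q_k)-F^*\le2\exp\!\big(-c_0k\sqrt{\mu/L}\big)\,(F(q_0)-F^*).$$

*(b) If $D_0=D(E_0)$ is finite, then $F(q_k)-F^*\le C_0LD_0^2/k^2$ for all $k\ge1$, where $C_0$ is an absolute constant.*

Part (a) covers every $\mu$-strongly convex function. We have not optimized the constants.

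### A. Network model

Rule (3) combines different coordinates only through the gradient. Applied to the dual of (1), whose variables sit on the edges, it becomes a local algorithm.

**Assumption 4 (Local knowledge).**

- (A2) Each $f_i$ is $\sigma_i$-strongly convex, and node $i$ knows its own $\sigma_i>0$.
- (A3) Each $f_i$ is $\beta$-smooth. No node needs to know $\beta$.

Put $\sigma=\min_i\sigma_i$ and $\kappa=\beta/\sigma$. Neighbors agree once on $h_{ij}=w_{ij}\min(\sigma_i,\sigma_j)$. Node $i$ stores a vector $y_i$ and, for each neighbor $j$, two vectors $p_{ij},m_{ij}$. All start at zero. As in [5], [6], its estimate of $x^*$ is the solution of a local problem,

$$x_i=\arg\min_x\ \{f_i(x)-\langle y_i,x\rangle\}.\tag{4}$$

In each round the nodes exchange their estimates and perform, in order,

$$\begin{aligned}
p_{ij}&\leftarrow p_{ij}+x_i-x_j,\\
m_{ij}&\leftarrow\operatorname{clip}(m_{ij};p_{ij}),\\
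y_i&\leftarrow y_i-\sum_jh_{ij}\big(x_i-x_j+p_{ij}-\tfrac12m_{ij}\big).
\end{aligned}\tag{5}$$

For averaging, $h_{ij}=w_{ij}$ and (4) reads $x_i=a_i+y_i$. Write $x_i^k$ for the estimate after $k$ rounds.

**Theorem 5 (Accelerated gossip on an unknown network).** *Under Assumption 4, on every connected graph,*

$$\sum_i\|x_i^k-x^*\|^2\le2\kappa\exp\!\big(-c_0k\sqrt{\gamma/\kappa}\big)\sum_i\|x_i^0-x^*\|^2.\tag{6}$$

*For averaging, $\kappa=1$. With Metropolis weights, $\gamma\ge1/(12n^2)$, so averaging to relative accuracy $\epsilon$ takes $O(n\log(2/\epsilon))$ rounds on every graph.*

The time constant $\sqrt{\kappa/\gamma}$ is the one that Scaman et al. [5] obtain with $\gamma$ and $\kappa$ known, and prove optimal in their model. The last statement removes the size estimate from the guarantee of [8].

## IV. The necessity of a kink

Most accelerated gossip schemes are linear. One might hope to make them universal by cycling through many momentum values. We show that no such schedule matches Theorem 5, even on cycles.

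Consider a deterministic averaging algorithm on the $n$-cycle in which all nodes run the same program and are not given $n$. By induction on $k$, the output of node $i$ after $k$ rounds has the form

$$x_i^k=\Phi_k(a_{i-k},\dots,a_{i+k}),\tag{7}$$

where indices are taken modulo $n$ and $\Phi_k:\mathbb R^{2k+1}\to\mathbb R$ does not depend on $n$. This allows unlimited memory, unlimited messages and a shared round counter. Call the scheme *differentiable* if each $\Phi_k$ is differentiable at the origin. All linear schemes qualify, including those with time-varying coefficients and scheduled restarts.

**Theorem 6 (Differentiable schemes lose a logarithm).** *Let $\bar a$ denote the mean of $a\in\mathbb R^n$. Suppose that a differentiable scheme satisfies*

$$\|x^k-\bar a\mathbf 1\|\le Cn^b\,e^{-k/\tau_n}\,\|a-\bar a\mathbf 1\|\tag{8}$$

*for all $n\ge3$, $k\ge0$ and $a\in\mathbb R^n$, with constants $C\ge1$, $b\ge0$ and $\tau_n>0$. Then*

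$$\limsup_{n\to\infty}\frac{\tau_n}{n\ln n}\ge\frac1{400}.$$

Algorithm (5) with Metropolis weights has the form (7). By Theorem 5 it satisfies (8) with $C=\sqrt2$, $b=0$ and $\tau_n=O(n)$. It escapes the lower bound because clip is positively homogeneous, so its kinks persist however small the error becomes.

The last step of the proof is a logarithmic-integral argument of the kind used for fast decreasing polynomials [21]. It is preceded by an interpolation step, which is needed because cycles test only rational frequencies.

## V. Doing without a clock

Now suppose that edges are activated one at a time, and that only the two endpoints of the active edge can communicate [1]. Rule (5) does not use the round number, so a very small synchronizer in the sense of Awerbuch [22] suffices.

Each node keeps one bit per incident edge, initially $0$, and follows two rules.

1. When $\{i,j\}$ is activated and both of its bits are $0$, the endpoints carry out this edge's part of (5) and set both bits to $1$. They leave $x_i$ and $x_j$ unchanged. Any other activation has no effect.
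2. As soon as all bits of node $i$ equal $1$, it recomputes $x_i$ from (4) and resets its bits to $0$.

**Theorem 7 (Pairwise activations).** *Under Assumption 4, in each of the following cases every node holds $x_i^k$ for some $k\ge K$, where $k$ may depend on the node. Its squared error is then at most the right side of (6) evaluated at $K$.*

*(a) For an arbitrary activation sequence, after $K$ consecutive intervals in each of which every edge is activated.*

*(b) For i.i.d. activations in which every edge has probability at least $\nu$, with probability at least $1-\delta$, after*

$$\frac2\nu\Big(K\ln(4\Delta)+\ln\frac{|\mathcal E|}\delta\Big)$$

*activations, where $\Delta$ is the maximum degree.*

For bounded degrees, Metropolis weights and uniform activations, averaging thus has a time constant of $O(|\mathcal E|/\sqrt\gamma)$ activations. On these graphs, this is the order that [6, Theorem 5] obtains with a common clock, the spectral gap and the maximal resistance. On graphs of large degree the tuned method of [6] can be faster, since it does not wait for every edge.

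## VI. Discussion and Future Work

The time scale that momentum needs can be supplied by the trajectory itself, one coordinate at a time. Decentralized methods can therefore be accelerated without measuring the network. Theorem 6 shows that this cannot be done at the same rate by any differentiable rule of the form (7). Several questions remain.

- **Constants.** Our $c_0$ is small. The width of the clipping interval and the weight on $m$ were chosen to keep the proof short.
- **Primal oracles.** We count communication and solve (4) exactly. It would be useful to have a version that takes single local gradient steps, like [7], and still needs no network parameters.
- **Dense graphs.** Our registers sit on edges. Moving them to the nodes, and removing the waiting in Section V, would help when degrees are large.
- **Noise.** The sum $p_k$ never forgets, so stochastic gradients will require a modification of the rule.

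## Appendix: Proofs

### A. Proof of Theorem 2

Dividing $F$ by $L$ divides $g_k,p_k,m_k,E_k$ by $L$ and leaves $q_k$ unchanged. So we assume $L=1$. We use the standard inequality [19, Theorem 2.1.5]

$$F(a)\ge F(b)+\langle\nabla F(b),a-b\rangle+\tfrac12\|\nabla F(a)-\nabla F(b)\|^2.\tag{9}$$

Put

$$r_k=p_k-m_k,\qquad v_k=p_k-\tfrac12m_k=\tfrac12(p_k+r_k).$$

Then $q_{k+1}=q_k-g_k-v_k$, and $|r_k|\le\frac12|p_k|$ in every coordinate.

At the start, $p_0=g_0$ and $r_0=g_0/2$. By (9), $\|g_0\|^2\le2(F(q_0)-F^*)$. Hence

$$E_0=F(q_0)-F^*+\tfrac5{16}\|g_0\|^2\le\tfrac{13}8(F(q_0)-F^*).$$

**Step 1: moving the copy costs energy.** Apply (9) with $a=q_{k-1}$ and $b=q_k$:

$$\begin{aligned}
F(q_k)-F(q_{k-1})&\le-\langle g_k,g_{k-1}+v_{k-1}\rangle-\tfrac12\|g_k-g_{k-1}\|^2\\
&\le-\langle g_k,v_{k-1}\rangle-\tfrac12\|g_k\|^2\\
&=-\tfrac14\big(\|p_k\|^2-\|p_{k-1}\|^2\big)-\tfrac14\big(\|r_{k-1}+g_k\|^2-\|r_{k-1}\|^2\big).
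\end{aligned}$$

Let $u_k=m_k-m_{k-1}$. Since $r_{k-1}+g_k=r_k+u_k$, we obtain

$$E_{k-1}-E_k\ge\tfrac14\big(\|r_k+u_k\|^2-\|r_k\|^2\big).$$

Suppose $u_{k,j}\ne0$ in coordinate $j$. Then $m_{k,j}$ is an endpoint of the clipping interval and lies between $m_{k-1,j}$ and $p_{k,j}$. So $2r_{k,j}u_{k,j}=|p_{k,j}||u_{k,j}|$, which also holds when $u_{k,j}=0$. Therefore

$$E_{k-1}-E_k\ge\sum_j\ell_{k,j},\qquad \ell_{k,j}=\tfrac14\big(|p_{k,j}||u_{k,j}|+u_{k,j}^2\big).\tag{10}$$

In particular, the energy is non-increasing.

**Step 2: the velocity keeps its direction unless energy is lost.** Fix one coordinate and drop its index. For $s\le k$, let $\ell=\sum_{t=s+1}^k\ell_t$. We claim that

$$v_km_k\le\tfrac32v_kp_s+45\,\ell.\tag{11}$$

Let $\psi(a)=a|a|$. Since $|m_t|\le\frac32|p_t|$ and $|m_{t-1}|\le|m_t|+|u_t|$,

$$|\psi(m_t)-\psi(m_{t-1})|\le(|m_t|+|m_{t-1}|)\,|u_t|\le(3|p_t|+|u_t|)\,|u_t|\le12\,\ell_t.$$

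With $a=m_k$ and $b=m_s$, this gives $|\psi(a)-\psi(b)|\le12\ell$. Changing all signs in this coordinate if necessary, assume $a\ge0$. Then $p_k\in[\frac23a,2a]$, so $0\le v_k\le\frac32a$.

If $b\ge0$, then $\frac32p_s\ge b$, and

$$v_k\big(a-\tfrac32p_s\big)\le\tfrac32a\max(a-b,0)\le\tfrac32|\psi(a)-\psi(b)|.$$

If $b<0$, then $p_s\ge2b$, and

$$v_k\big(a-\tfrac32p_s\big)\le\tfrac32(a^2+3a|b|)\le\tfrac{15}4(a^2+b^2)=\tfrac{15}4|\psi(a)-\psi(b)|.$$

Both bounds are at most $45\ell$, which proves (11).

Next, $|r_k|\le\frac12|p_k|$ gives

$$p_kv_k+\tfrac14(p_k^2+r_k^2)\le\tfrac{17}{16}p_k^2,\qquad v_km_k=\tfrac12(p_k^2-r_k^2)\ge\tfrac38p_k^2.$$

So the first expression is at most $\frac{17}6v_km_k$. Apply (11), sum over the coordinates and use (10). Since $\frac{17}6\cdot45<128$, we get, in vector notation again,

$$\langle p_k,v_k\rangle+\tfrac14\big(\|p_k\|^2+\|r_k\|^2\big)\le\tfrac{17}4\langle v_k,p_s\rangle+128\,(E_s-E_k).\tag{12}$$

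**Step 3: the iterates cannot travel far in one direction.** Write $E=E_s$, $D=D(E_s)$ and $z_k=\Pi(q_k-q^*)$. Monotonicity of the energy gives $\|z_k\|\le D$ and $\|p_k\|\le2\sqrt E$ for all $k\ge s$. Summing the update rule,

$$\sum_{k=s+1}^{s+T}v_k=q_{s+1}-q_{s+T+1}-(p_{s+T}-p_s).$$

As $p_s\in S$, it follows that

$$\sum_{k=s+1}^{s+T}\langle v_k,p_s\rangle=\langle z_{s+1}-z_{s+T+1}-p_{s+T}+p_s,\ p_s\rangle\le4D\sqrt E+8E.\tag{13}$$

**Step 4: function values.** Let $G_k=\langle p_k,z_{k+1}\rangle+\frac12\|p_k\|^2$. Since $p_k\in S$,

$$\begin{aligned}
G_k-G_{k-1}&=\langle g_k,z_k\rangle-\langle p_k,g_k+v_k\rangle+\langle p_k,g_k\rangle-\tfrac12\|g_k\|^2\\
&=\langle g_k,z_k\rangle-\tfrac12\|g_k\|^2-\langle p_k,v_k\rangle.
\end{aligned}$$

By (9) with $a=q^*$ and $b=q_k$, and because $g_k\in S$, we have $F(q_k)-F^*\le\langle g_k,z_k\rangle-\frac12\|g_k\|^2$. Together with (12), this gives for $s<k\le s+T$

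$$E_{s+T}\le E_k\le G_k-G_{k-1}+\tfrac{17}4\langle v_k,p_s\rangle+128\,(E-E_{s+T}).$$

Sum over these $k$. Using (13) and $G_{s+T}-G_s\le4D\sqrt E+2E$, we find

$$T\,E_{s+T}\le21D\sqrt E+36E+128\,T\,(E-E_{s+T}).$$

The hypothesis on $T$ says that $21D\sqrt E+36E\le TE/2$. Hence $129\,E_{s+T}\le128.5\,E$, as claimed. ∎

### B. Proof of Theorem 3

Once the energy is zero it stays zero, so we need only consider positive energies.

(a) Here $D(E)\le\sqrt{2E/\mu}$. Since $72+42\sqrt2<132$ and $\mu\le L$, Theorem 2 applies at every $s$ with

$$T=\big\lceil132\sqrt{L/\mu}\,\big\rceil\le133\sqrt{L/\mu}.$$

Therefore

$$F(q_k)-F^*\le\big(\tfrac{257}{258}\big)^{\lfloor k/T\rfloor}E_0\le\tfrac{258}{257}\cdot\tfrac{13}8\,e^{-k/(258T)}\,(F(q_0)-F^*).$$

The prefactor is less than $2$, and $258\cdot133<35000$.

(b) $F$ is constant along $S^\perp$, so $F(q_0)-F^*\le\frac L2\|\Pi(q_0-q^*)\|^2\le\frac L2D_0^2$. Thus $E_s\le LD_0^2$ for all $s$. Define $s_0=0$ and $s_{l+1}=s_l+T_l$, where

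$$T_l=\Big\lceil72+42D_0\sqrt{L/E_{s_l}}\,\Big\rceil\le115\,D_0\sqrt{L/E_{s_l}}.$$

Theorem 2 gives $E_{s_{l+1}}\le\frac{257}{258}E_{s_l}$. If $s_l\le k<s_{l+1}$, then

$$k\le\sum_{i\le l}T_i\le115\,D_0\sqrt{L/E_{s_l}}\ \sum_{t\ge0}\big(\tfrac{257}{258}\big)^{t/2}.$$

The series is an absolute constant. Rearranging and using $F(q_k)-F^*\le E_{s_l}$ proves the claim. ∎

### C. Proof of Theorem 5

We use the following standard facts about the convex conjugate $f_i^*$. It is $(1/\sigma_i)$-smooth and $(1/\beta)$-strongly convex. The point (4) equals $\nabla f_i^*(y_i)$ and satisfies $\nabla f_i(x_i)=y_i$.

Orient the edges arbitrarily. Define a linear map $A$ from edge vectors to node vectors by

$$(A^\top x)_e=\sqrt{h_{ij}}\,(x_i-x_j)\quad\text{for }e=(i,j).$$

Its range is $\{y:\sum_iy_i=0\}$. Let

$$F(q)=\sum_if_i^*\big((Aq)_i\big).$$

With $y=Aq$ and $x_i=\nabla f_i^*(y_i)$, we have $\nabla F(q)=A^\top x$. We take $S$ to be the range of $A^\top$.

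*Smoothness.* For every $x$,

$$\|A^\top x\|^2\le2\sum_i\sum_jh_{ij}\|x_i\|^2\le\sum_i\sigma_i\|x_i\|^2.$$

So $\operatorname{diag}(\sigma_i)^{-1/2}A$ has norm at most $1$, that is, $\sum_i\|(Aq)_i\|^2/\sigma_i\le\|q\|^2$. It follows that $F$ is $1$-smooth.

*Growth.* The vectors $y_i^*=\nabla f_i(x^*)$ sum to zero, so $y^*=Aq^*$ for some $q^*$. Then $\nabla F(q^*)=A^\top(x^*,\dots,x^*)=0$, so $q^*$ is a minimizer. Since $\sum_i(y_i-y_i^*)=0$, we have $F(q)-F^*=\sum_iB_i$, where

$$\begin{aligned}
B_i&=f_i^*(y_i)-f_i^*(y_i^*)-\langle x^*,y_i-y_i^*\rangle\\
&=f_i(x^*)-f_i(x_i)-\langle\nabla f_i(x_i),x^*-x_i\rangle.
\end{aligned}$$

The second expression gives

$$\frac\sigma2\sum_i\|x_i-x^*\|^2\le F(q)-F^*\le\frac\beta2\sum_i\|x_i-x^*\|^2.\tag{14}$$

The first gives $B_i\ge\|y_i-y_i^*\|^2/(2\beta)$. The map $AA^\top$ is the Laplacian with weights $h_{ij}\ge\sigma w_{ij}$, acting on each of the $d$ coordinates. Its positive eigenvalues, and hence those of $A^\top A$, are at least $\sigma\gamma$. Therefore

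$$F(q)-F^*\ge\frac1{2\beta}\|A(q-q^*)\|^2\ge\frac{\gamma}{2\kappa}\|\Pi(q-q^*)\|^2.$$

*The algorithm.* Run (3) on $F$ with $L=1$ and $q_0=0$. We have $\operatorname{clip}(tm;tp)=t\operatorname{clip}(m;p)$ for every real $t$. By induction, $p_{ji}=-p_{ij}$ and $m_{ji}=-m_{ij}$ in (5), the entries of $p$ and $m$ on the edge $(i,j)$ are $\sqrt{h_{ij}}\,p_{ij}$ and $\sqrt{h_{ij}}\,m_{ij}$, and $Aq_k$ is the vector $y$ after $k$ rounds. Theorem 3(a) with $\mu=\gamma/\kappa$, combined with (14), gives (6).

*Metropolis weights.* We recall the usual path argument. Let $x\in\mathbb R^n$ be a unit vector with zero sum. Some node has $x_i^2\ge1/n$, and some other node has a value of the opposite sign. Join them by a shortest path. Every node of the graph is adjacent to at most three nodes of this path, so the degrees along it sum to at most $3n$. Hence $\sum1/w_e\le12n$ over the edges of the path. By Cauchy–Schwarz,

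$$\frac1n\le12n\sum_{\{i,j\}\in\mathcal E}w_{ij}(x_i-x_j)^2.$$

Thus $\gamma\ge1/(12n^2)$. ∎

### D. Proof of Theorem 6

Put $\varepsilon=1/400$, and suppose for contradiction that $\tau_n\le\varepsilon n\ln n$ for all large $n$. Throughout, $k$ is sufficiently large and $\mathrm i$ is the imaginary unit.

**Step 1: linearization.** Taking $a=0$ in (8) shows that $\Phi_k(0)=0$. Let $\alpha_{-k},\dots,\alpha_k$ be the partial derivatives of $\Phi_k$ at $0$. Replace $a$ by $ta$ in (8), divide by $t$, and let $t\downarrow0$. This shows that the linear scheme $x_i=\sum_l\alpha_la_{i+l}$ satisfies (8). Separating real and imaginary parts, it does so for complex inputs too.

Let $\hat\alpha(\omega)=\sum_l\alpha_le^{\mathrm il\omega}$. Constant inputs give $\hat\alpha(0)=1$, and Fourier modes give

$$|\hat\alpha(2\pi j/n)|\le Cn^be^{-k/\tau_n},\qquad1\le j<n.\tag{15}$$

Fourier inversion with $n=2k+1$ yields

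$$\sum_l|\alpha_l|\le H:=C(2k+1)^{b+1}.$$

Define $P(z)=\sum_l\alpha_l\cos(lz)$. This is an even entire function with $P(0)=1$ and $|P(z)|\le He^{k|\operatorname{Im}z|}$. On the real line it is the real part of $\hat\alpha$, so it satisfies (15), and its $M$-th derivative is bounded by $Hk^M$.

**Step 2: from rational frequencies to an interval.** We claim that

$$|P(\omega)|\le6H\exp\Big(-\frac{k\omega}{20\pi\varepsilon\ln k}\Big)\qquad\text{for }k^{-3/4}\le\omega\le\tfrac12k^{-1/2}.\tag{16}$$

Given such an $\omega$, set

$$N=\lfloor2\pi/\omega\rfloor,\qquad M=\Big\lfloor\frac{k}{10\varepsilon N\ln k}\Big\rfloor.$$

Then $7\sqrt k\le N\le2\pi k^{3/4}$. For large $k$, uniformly in $\omega$, we also have $1\le M\le N$ and $2N\le k$.

Interpolate $P$ at the $M$ points $\omega_l=2\pi/(N+l)$, $0\le l<M$. Since $\tau_{N+l}\le2\varepsilon N\ln k$, inequality (15) gives $|P(\omega_l)|\le He^{-5M}$.

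The points $\omega_l$ and $\omega$ all lie in $[2\pi/(N+M),\,2\pi/N]$, an interval of length at most $2\pi M/N^2$. Also $|\omega_l-\omega_{l'}|\ge2\pi|l-l'|/(4N^2)$. So the absolute values of the Lagrange basis polynomials at $\omega$ sum to at most

$$\sum_{l=0}^{M-1}\frac{(4M)^{M-1}}{l!\,(M-1-l)!}=\frac{8^{M-1}M^M}{M!}\le(8e)^M\le e^{4M}.$$

The interpolating polynomial is therefore at most $He^{-M}$ in absolute value at $\omega$. The interpolation remainder is at most

$$\frac{Hk^M}{M!}\Big(\frac{2\pi M}{N^2}\Big)^M\le H\Big(\frac{2\pi ek}{N^2}\Big)^M\le He^{-M},$$

because $N^2\ge49k>2\pi e^2k$. Hence $|P(\omega)|\le2He^{-M}$. Since $1/N\ge\omega/(2\pi)$ and $2e<6$, this proves (16).

**Step 3: the logarithmic integral.** Let $\eta=k^{-3/4}$ and

$$Q(z)=e^{\mathrm ikz}\,P\big(\sqrt{z^2+\eta^2}\big).$$

This function is entire because $P$ is even. The identity $2(\operatorname{Im}\sqrt w)^2=|w|-\operatorname{Re}w$ shows that $|\operatorname{Im}\sqrt{z^2+\eta^2}|\le|\operatorname{Im}z|$. So $|Q|\le H$ on the closed upper half-plane. Also $Q(\mathrm i\eta)=e^{-k\eta}$.

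For a bounded analytic function on the upper half-plane, the logarithm of the modulus is at most the Poisson integral of its boundary values [23, Chapter II]. Hence

$$-k\eta\le\frac\eta\pi\int_{-\infty}^{\infty}\frac{\ln|Q(t)|}{t^2+\eta^2}\,dt.$$

Define $t_0>0$ by $\sqrt{t_0^2+\eta^2}=\frac12k^{-1/2}$. Use (16) for $|t|\le t_0$, and $|Q|\le H$ elsewhere:

$$-k\eta\le\ln(6H)-\frac{k\eta}{10\pi^2\varepsilon\ln k}\int_0^{t_0}\frac{dt}{\sqrt{t^2+\eta^2}}.$$

The integral equals $\operatorname{arccosh}(k^{1/4}/2)$, which is at least $\frac14\ln k-\ln2$. Divide by $k\eta=k^{1/4}$ and let $k\to\infty$. As $\ln H=O(\ln k)$, we obtain

$$\varepsilon\ge\frac1{40\pi^2}>\frac1{400},$$

a contradiction. ∎

### E. Proof of Theorem 7

Say that an edge *executes* when it is activated with both bits equal to $0$. Let $n_e$ count the executions of edge $e$, and let $k_i$ count the times node $i$ has recomputed its estimate. By induction over activations, the bit of node $i$ for an incident edge $e$ equals $n_e-k_i\in\{0,1\}$.

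So $e=\{i,j\}$ executes only when $k_i=k_j=n_e$. Node $i$ recomputes for the $k$-th time exactly when all its edges have executed $k$ times. By induction on $k$, the $(k+1)$-th execution of $e$ uses $x_i^k$ and $x_j^k$, and node $i$ always holds $x_i^{k_i}$. It remains to show that $n_e\ge K$ for all $e$, which implies $k_i\ge K$ for all $i$.

(a) Suppose that every $n_e$, and hence every $k_i$, is at least $k$ at the start of an interval. If an edge still has $n_e=k$ when it is activated, then both endpoints have count $k$, so it executes. At the end of the interval every $n_e$ is at least $k+1$. The claim follows by induction.

(b) Let $t_e(k)$ be the time of the $k$-th execution of $e$, with $t_e(0)=0$. Let $\mathcal N(e)$ be the set of edges that share a node with $e$, including $e$ itself. It has fewer than $2\Delta$ elements.

The time $t_e(k+1)$ is the first activation of $e$ after the stopping time $\max_{e'\in\mathcal N(e)}t_{e'}(k)$. The wait $W$ is independent of the past and geometric, with the activation probability $\nu_e\ge\nu$ as its parameter. For $\lambda=\nu/2$,

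$$\mathbb E\exp(\lambda W)=\frac{\nu_e}{\exp(-\lambda)-1+\nu_e}\le\frac{\nu_e}{\nu_e-\lambda}\le2.$$

Bounding the maximum by a sum gives

$$\mathbb E\exp\big(\lambda t_e(k+1)\big)\le2\sum_{e'\in\mathcal N(e)}\mathbb E\exp\big(\lambda t_{e'}(k)\big).$$

Hence $\mathbb E\exp(\lambda t_e(K))\le(4\Delta)^K$. By Markov's inequality and a union bound,

$$\Pr\Big[\max_et_e(K)>t\Big]\le|\mathcal E|\,(4\Delta)^K\exp(-\nu t/2).$$

The right side equals $\delta$ at the stated number of activations. ∎
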